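# A Randomised Scheme for Recovering Sparse Curvature in Generating Set Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Generating Set Search method can estimate a Hessian with ρ unknown elements from second differences along its search directions. The error bound of Frimannslund and Steihaug for this estimate is proportional to ρ and to the condition number of a matrix which is assumed invertible. We draw the pairs of directions at random, one at a time, and remove both the assumption and the condition number. Suppose that function values are exact, that the Hessian has Lipschitz constant L in the Frobenius norm, and that the difference stencils are randomly shifted within a sampling region of diameter D. Then ρ + s differences give a root mean square error $O(\sqrt{1+\rho/(s+1)}\,LD)$, with an absolute constant. This holds for every sparsity pattern, every orthogonal search basis and every search path which does not anticipate the draws. We also give bounds for unshifted stencils and for noisy values. Among rules which do not use the coordinates of the iterates, the worst-case dependence on ρ and s is optimal, and for $s+1\le\rho/48$ every deterministic rule loses a factor of order $\sqrt\rho$.

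**Keywords:** Derivative-free optimisation, generating set search, sparse Hessian, randomised sampling.

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x),$$

in the situation where derivatives are unavailable and an evaluation returns a value $\widetilde f(x)$ with

$$|\widetilde f(x)-f(x)|\le\epsilon. \tag{1}$$

Generating Set Search (GSS) methods [10] are suited to such problems. The method of [9] accelerates GSS by collecting second differences as the search moves, assembling them in a matrix C, and using the eigenvectors of C as new search directions.

In [7], Frimannslund and Steihaug treat Hessians with a known sparsity pattern and ρ unknown elements. They choose ρ pairs of directions by a heuristic and obtain C from a square system with matrix A. Their main result, Lemma 1 of [7], states that if $\epsilon=0$ and A is invertible, then

$$\|C-\nabla^2f(x)\|_F\le\sqrt2\,\rho\,\kappa(A)\,L\widetilde\delta. \tag{2}$$

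Here L is the Lipschitz constant of the Hessian, $\widetilde\delta$ is the diameter of the set of points at which curvature is measured, and x is within $\widetilde\delta$ of all these points. Neither invertibility nor a bound on the condition number $\kappa(A)$ is proved.

The method was later extended to partially separable functions [8], and second-order convergence was studied in [1]. Outside GSS, Hessian updates from random directions are analysed in [11]. In [2], a Hessian with $O(n)$ nonzeros in unknown positions is recovered from $O(n\log^4n)$ random points. Recent bounds for quadratic models in terms of the geometry of the sample set can be found in [4]. We know of no published bound for the setting of [7] which is free of a conditioning factor.

We obtain such bounds by drawing each pair of directions at random, after the search has fixed its current point. For $\epsilon=0$ the results are as follows, with errors measured in the root mean square (rms) sense.

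- With the same kind of differences and square system as in [7], the matrix A is always invertible. If $\widetilde\delta$ bounds the diameter in every run, the factor $\sqrt2\,\kappa(A)$ in (2) becomes $e=2.718\ldots$ (Corollary 1).
- The factor ρ can be reduced as well. The error is at most
$$e\sqrt{\rho+1}\,L\Delta,\qquad 15\sqrt{1+\frac{\rho}{s+1}}\,L\Delta,\qquad 3L\Delta$$
with ρ, ρ + s and 4ρ differences, respectively (Theorem 1). Here Δ is the diameter of the search path plus a step length term, taken in rms if it is random. For ordinary differences this term is $\sqrt\rho$ times the largest step length. For randomly shifted differences, Δ is at most 3/2 times the diameter of the sampling region.
- For rules which do not use the coordinates of the iterates, and $s+1\le\rho/48$, a factor of order $\sqrt{\rho/(s+1)}$ is unavoidable in the worst case. Deterministic rules of this kind need a factor of order $\rho/\sqrt{s+1}$ (Theorem 3).

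Theorem 1 also covers $\epsilon>0$, and Theorem 2 gives a tail bound. The two sampling distributions we use come from [6] and [5], where the data are fixed in advance. Our contributions are their analysis when the measured Hessian changes in response to earlier draws, a combination of the two which attains the optimal order, and the lower bounds.

## 2 Generating Set Search and Curvature Information

Let $Q=[\,q_1\ \cdots\ q_n\,]$ be orthogonal and let $h=(h_1,\dots,h_n)$ be positive step lengths. A GSS method tries points $x\pm h_iq_i$, moves when it finds a decrease, and adjusts the step lengths. Curvature is measured by the quotient

$$c_{ij}(z;\sigma,\tau)=\frac{\widetilde f(z+\sigma q_i+\tau q_j)-\widetilde f(z+\sigma q_i)-\widetilde f(z+\tau q_j)+\widetilde f(z)}{\sigma\tau}, \tag{3}$$

where $|\sigma|=h_i$, $|\tau|=h_j$, and $i=j$ is allowed. By (1) and the fundamental theorem of calculus,

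$$c_{ij}(z;\sigma,\tau)=\int_0^1\!\!\int_0^1q_i^T\nabla^2f(z+\lambda\sigma q_i+\mu\tau q_j)\,q_j\,d\lambda\,d\mu+\nu,\qquad|\nu|\le\frac{4\epsilon}{h_ih_j}. \tag{4}$$

From now on $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\langle\cdot,\cdot\rangle$ is the corresponding inner product. Let $\mathcal S$ be the space of symmetric matrices with the given pattern. It has dimension $\rho\ge1$.

Let Ω be an open convex set containing the iterates and all points which can be sampled. We assume throughout that f is twice continuously differentiable on Ω, and that for some $L>0$,

$$\nabla^2f(x)\in\mathcal S,\qquad\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad x,y\in\Omega. \tag{5}$$

The proof of (2) also uses the Lipschitz condition in the Frobenius norm.

Let $a_{ij}$ be the orthogonal projection of $q_iq_j^T$ onto $\mathcal S$, so that $\langle a_{ij},X\rangle=q_i^TXq_j$ for $X\in\mathcal S$. Since $\|Q^TXQ\|=\|X\|$, summation over all $n^2$ ordered pairs gives

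$$\sum_{i,j}\langle a_{ij},X\rangle^2=\|X\|^2,\qquad X\in\mathcal S. \tag{6}$$

Write $aa^*$ for the operator $X\mapsto\langle a,X\rangle a$. Then (6) says that $\sum a_{ij}a_{ij}^*$ is the identity on $\mathcal S$. Hence, for every linear operator T on $\mathcal S$,

$$\sum_{i,j}\langle a_{ij},Ta_{ij}\rangle=\operatorname{tr}T,\qquad\text{and in particular}\qquad\sum_{i,j}\|a_{ij}\|^2=\rho. \tag{7}$$

The square system of [7] consists of ρ equations $\langle a_{ij},C\rangle=c_{ij}$.

### 2.1 Methods for Selecting Equations

Two known methods select equations from a system satisfying (6) when the right-hand side is fixed.

**The Method of Cortinovis and Kressner** Adaptive randomised pivoting [6], which is equivalent to sampling a projection determinantal process, selects exactly ρ equations. Each row is drawn with probability proportional to its squared distance from the span of the earlier rows. The expected squared residual is at most ρ + 1 times the smallest possible one.

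**The Method of Chkifa and Dolbeault** Algorithm 4.1 of [5] randomises the lower barrier argument of Batson, Spielman and Srivastava [3], and fits the selected equations by weighted least squares. With ρ + s equations its bound on the rms error has a factor of order $1+\rho/(s+1)$. This is the square of the factor we aim for.

In GSS the right-hand side is not fixed. The pair drawn at one stage influences where the search goes, and hence which Hessian is measured next. The general idea of using randomisation against a drifting parameter is familiar from linear bandits, see e.g. [12].

## 3 A Randomised Scheme for Exploiting Sparsity

The scheme has a budget of $m=\rho+s$ stages, with $s\ge0$. At the start of stage t the search supplies a point $x_t$, an orthogonal basis $Q_t$ and step lengths $h_t$. The point $x_1$ is fixed. Otherwise these data may depend on the past in any measurable way, but not on the draws of stage t or later. In particular, the search may perform ordinary sweeps between stages. We omit the index t from $q_i$, $h_i$ and $a_{ij}$.

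The scheme then draws a pair $(i,j)$ and computes $y_t=c_{ij}(z;\sigma,\tau)$ in one of two ways.

**Plain differences** Take $z=x_t$. The signs of σ and τ are arbitrary, so trial points of the search can be reused as in [7].

**Shifted differences** Draw ξ uniformly from $\prod_k[-h_k,h_k]$ and take $z=x_t+\sum_{k\ne i,j}\xi_kq_k$. If $i\ne j$, give σ and τ independent uniformly random signs. If $i=j$, take $\sigma=-\tau=h_i$.

In both cases a stage needs at most four function values. We write $a_t$ for the matrix $a_{ij}$ of the pair drawn, and $p_t$ for the conditional probability with which it was drawn.

The scheme has an integer parameter d with $0\le d\le\rho$, where $d=0$ if $s=0$. The first phase uses the distribution of [6] until d dimensions remain. The second phase spends all extra differences on these dimensions, using the distribution of [5].

**Phase 1.** Set $C_0=0$ and let $P_0$ be the identity on $\mathcal S$. For $t=1,\dots,\rho-d$:

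1. Draw $(i,j)$ with probability $\|P_{t-1}a_{ij}\|^2/(\rho-t+1)$ and compute $y_t$.
2. With $b_t=P_{t-1}a_t$, set
$$C_t=C_{t-1}+\frac{y_t-\langle a_t,C_{t-1}\rangle}{\|b_t\|^2}\,b_t,\qquad P_t=P_{t-1}-\frac{b_tb_t^*}{\|b_t\|^2}.$$

If $d=0$, return $C=C_\rho$.

**Phase 2.** Let $P=P_{\rho-d}$ and let $\mathcal W$ be its range. Set $M=d+s$, $\theta=\sqrt{d/M}$, $\ell=-d$, and $G=0$ as an operator on $\mathcal W$. For $t=\rho-d+1,\dots,m$:

1. Set $\ell\leftarrow\ell+\theta$, $Z=(G-\ell I)^{-1}$, and
$$g_{ij}=\frac{\|ZPa_{ij}\|^2}{\operatorname{tr}Z-1}-\langle Pa_{ij},ZPa_{ij}\rangle,\qquad\Gamma_t=\sum_{i,j}\max(g_{ij},0).$$
2. Draw $(i,j)$ with probability $\max(g_{ij},0)/\Gamma_t$ and compute $y_t$.
3. With $b_t=Pa_t$ and $w_t=1/g_{ij}$, set $G\leftarrow G+w_tb_tb_t^*$.

Return $C=C_{\rho-d}+F$, where $F\in\mathcal W$ minimises

$$\sum_{t>\rho-d}w_t\big(y_t-\langle a_t,C_{\rho-d}+F\rangle\big)^2.$$

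In Phase 1, $P_t$ is the orthogonal projection onto the complement of $a_1,\dots,a_t$. A pair with $P_{t-1}a_{ij}=0$ is never drawn, so $P_t$ has rank $\rho-t$, and the probabilities sum to one by (7). The update enforces equation t and preserves the earlier equations. For $s=0$ the scheme therefore solves a square system of the type used in [7], and this system is always nonsingular. Lemma 3 below shows that Phase 2 is well defined.

A direct implementation needs $O(n^2\rho^2)$ arithmetic operations per stage. It does not need L or ε.

### 3.1 The Distance from C to the Hessian

Let δ be the diameter of the set of points $x_t$, or any upper bound on it. As in [7], we measure the error on a whole neighbourhood:

$$\mathcal N=\{x\in\Omega:\max_t\|x-x_t\|\le\delta\},\qquad\mathcal E=\sup_{x\in\mathcal N}\|C-\nabla^2f(x)\|.$$

Define

$$\Delta=\delta+\max_t\omega_t,\qquad\omega_t=\begin{cases}\sqrt\rho\,\|h_t\|_\infty&\text{for plain differences},\\ \|h_t\|&\text{for shifted differences}.\end{cases}$$

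Let $h_{\min}$ be the smallest of all the step lengths. These quantities may be random. With $\operatorname{rms}(Y)=(\mathbb E\,Y^2)^{1/2}$, put

$$\eta=\operatorname{rms}\Big(L\Delta+\frac{4n\epsilon}{h_{\min}^2}\Big).$$

We may assume that η is finite. With $H=\nabla^2f(x_1)$, condition (5) gives

$$\mathcal E\le\|C-H\|+L\delta. \tag{8}$$

We begin with three technical results. The first shows that the movement of the search is counted once, instead of once for each unknown. Let $\mathbb E_t$ denote expectation conditional on everything which precedes the draw at stage t.

**Lemma 1** *Let $X\in\mathcal S$ be determined before the draw at stage t, and put $\Theta_t=L\|x_t-x_1\|+L\omega_t+4n\epsilon/\min_kh_{t,k}^2$. For any distribution of the pair,*

$$\mathbb E_t\frac{(y_t-\langle a_t,H+X\rangle)^2}{p_t}\le(\|X\|+\Theta_t)^2. \tag{9}$$

*The unconditional expectation is at most $(\operatorname{rms}\|X\|+\eta)^2$.*

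**Proof.** Let $\mathbb E_{t,ij}$ denote $\mathbb E_t$ conditioned further on the pair being $(i,j)$. For a random variable Y,

$$\mathbb E_t\frac{Y^2}{p_t}=\sum_{i,j}\mathbb E_{t,ij}Y^2,$$

where the sum runs over the pairs of positive probability. The square root of this expression is a seminorm, which we denote by $|Y|_t$. By (4),

$$y_t-\langle a_t,H+X\rangle=\langle a_t,\nabla^2f(x_t)-H-X\rangle+T+\nu,$$

where

$$T=\int_0^1\!\!\int_0^1\langle a_t,\nabla^2f(\zeta)-\nabla^2f(x_t)\rangle\,d\lambda\,d\mu,\qquad\zeta=z+\lambda\sigma q_i+\mu\tau q_j.$$

The matrix $\nabla^2f(x_t)-H-X$ does not depend on the pair. By (5) and (6), the first term therefore has seminorm at most $L\|x_t-x_1\|+\|X\|$. Since there are $n^2$ pairs, $|\nu|_t\le4n\epsilon/\min_kh_{t,k}^2$. It remains to show that $|T|_t\le L\omega_t$.

For plain differences, the mean of $\|\zeta-x_t\|$ over λ and μ is at most $(h_i+h_j)/2$. Thus $|T|\le\|a_t\|L\|h_t\|_\infty$, and (7) gives the claim.

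For shifted differences, regard λ and μ as independent uniform variables. If $i\ne j$, then ζ is uniform on the box $x_t+Q_t\prod_k[-h_k,h_k]$. If $i=j$, the coordinate of $\zeta-x_t$ along $q_i$ is $(\lambda-\mu)h_i$, whose density is at most $1/h_i$. For every pair, the density of ζ is thus at most twice the uniform density on the same box. Jensen's inequality, (6) and (5) give

$$|T|_t^2\le2\,\mathbb E_\xi\sum_{i,j}\langle a_{ij},\nabla^2f(x_t+Q_t\xi)-\nabla^2f(x_t)\rangle^2\le2L^2\,\mathbb E_\xi\|\xi\|^2=\tfrac23L^2\|h_t\|^2.$$

This proves (9). The last statement follows from Minkowski's inequality, since $\operatorname{rms}(\Theta_t)\le\eta$. □

For fixed data, the residual of the best fit is orthogonal to the error accumulated so far, which is what the analysis in [6] exploits. A moving search can align the two, so the cross term in (9) has to be kept. The next lemma shows that it costs only a constant factor.

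**Lemma 2** *Let $\eta\ge0$, and let nonnegative numbers $r_t$ satisfy $r_{t_0}=0$ and*

$$r_t^2\le r_{t-1}^2+\frac{(r_{t-1}+\eta)^2}{\rho-t+1},\qquad t_0<t\le t_1\le\rho. \tag{10}$$

*Then*

$$r_{t_1}+\eta\le e\,\eta\,\sqrt{\frac{\rho-t_0+1}{\rho-t_1+1}}.$$

**Proof.** If $\eta=0$, all the $r_t$ vanish. Otherwise we scale so that $\eta=1$. For $u\ge0$ let

$$\psi(u)=(1+\sqrt u)^2\exp\Big(-\frac{2\sqrt u}{1+\sqrt u}\Big).$$

Differentiation gives

$$\psi'(u)=\frac{\psi(u)}{(1+\sqrt u)^2}=\exp\Big(-\frac{2\sqrt u}{1+\sqrt u}\Big).$$

The derivative is positive and decreasing, so ψ is increasing and concave. By (10),

$$\psi(r_t^2)\le\psi(r_{t-1}^2)+\psi'(r_{t-1}^2)\frac{(1+r_{t-1})^2}{\rho-t+1}=\frac{\rho-t+2}{\rho-t+1}\,\psi(r_{t-1}^2).$$

The product of these factors telescopes. The result follows from $\psi(0)=1$ and $\psi(r^2)\ge e^{-2}(1+r)^2$. □

The third result is the barrier lemma of [3], in the form used in [5]. We include its proof for completeness.

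**Lemma 3** *At every stage of Phase 2, Z is positive definite, $\operatorname{tr}Z>1$, and $\sum_{i,j}g_{ij}\ge(1-\theta)/\theta$. At the end, $G\succ M\theta(1-\theta)I$. This holds whichever pairs with $g_{ij}>0$ are selected.*

**Proof.** We show by induction that, between stages, $Y=(G-\ell I)^{-1}$ is positive definite with trace one. Initially $Y=I/d$.

If the claim holds before a stage, then $Y^{-1}\succeq I$, so $Z=(Y^{-1}-\theta I)^{-1}$ is positive definite. It commutes with Y, and $Z=Y+\theta YZ$. Hence $\phi=\operatorname{tr}Z-1=\theta\operatorname{tr}(YZ)$ is positive. Since $\operatorname{tr}Y=1$, the Cauchy–Schwarz inequality gives $\operatorname{tr}(YZ^2)\ge(\operatorname{tr}YZ)^2$. Therefore

$$\operatorname{tr}Z^2=\operatorname{tr}(YZ)+\theta\operatorname{tr}(YZ^2)\ge\frac{\phi(1+\phi)}{\theta}.$$

By (7),

$$\sum_{i,j}g_{ij}=\frac{\operatorname{tr}Z^2}{\phi}-\operatorname{tr}Z\ge(1+\phi)\,\frac{1-\theta}{\theta}.$$

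After the update, $G-\ell I=Z^{-1}+w_tb_tb_t^*$ is positive definite. By the Sherman–Morrison formula its inverse has trace

$$\operatorname{tr}Z-\frac{\|Zb_t\|^2}{1/w_t+\langle b_t,Zb_t\rangle}=\operatorname{tr}Z-\phi=1.$$

This completes the induction. The final value of ℓ is $M\theta-d=M\theta(1-\theta)$. □

We can now state the main result.

**Theorem 1** *Assume (1) and (5), and let the search supply its data without anticipating the draws. For every sparsity pattern, and for plain as well as shifted differences, the scheme with budget $m=\rho+s$ satisfies*

$$\operatorname{rms}(\mathcal E)\le K\cdot\operatorname{rms}\Big(L\Delta+\frac{4n\epsilon}{h_{\min}^2}\Big),$$

*where*

1. *$K=e\sqrt{\rho+1}$ if $s=d=0$;*
2. *$K=1+(1-\sqrt{\rho/m})^{-1}$ if $s\ge1$ and $d=\rho$, so that $K=3$ for $m=4\rho$;*
3. *$K=15\sqrt{1+\rho/(s+1)}$ for every $s\ge0$, if $d=\min(\rho,\lfloor s/3\rfloor)$.*

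**Proof.** In Phase 1, let $X_t=C_t-(I-P_t)H$ and $r_t=\operatorname{rms}\|X_t\|$. Then $X_0=0$ and $P_tX_t=0$. Since $H+X_{t-1}=C_{t-1}+P_{t-1}H$, the updates give

$$X_t=X_{t-1}+\frac{y_t-\langle a_t,H+X_{t-1}\rangle}{\|b_t\|^2}\,b_t. \tag{11}$$

The two terms on the right are orthogonal, and $\|b_t\|^2=(\rho-t+1)p_t$. Thus

$$\|X_t\|^2=\|X_{t-1}\|^2+\frac1{\rho-t+1}\cdot\frac{(y_t-\langle a_t,H+X_{t-1}\rangle)^2}{p_t}.$$

By Lemma 1, the numbers $r_t$ satisfy (10). Write $X=X_{\rho-d}$ and $r=r_{\rho-d}$. Lemma 2 with $t_0=0$ gives

$$r+\eta\le e\,\eta\sqrt{\frac{\rho+1}{d+1}}. \tag{12}$$

If $d=0$, then $C-H=X$, and (8) gives $\operatorname{rms}(\mathcal E)\le r+\eta$. This proves the first case.

Now let $d\ge1$, and put $R_t=y_t-\langle a_t,H+X\rangle$ for the stages of Phase 2. The least squares objective equals

$$\sum_tw_t\big(R_t-\langle b_t,F-PH\rangle\big)^2.$$

At the minimiser, the vector with elements $\langle b_t,F-PH\rangle$ is an orthogonal projection of $(R_t)$ in the weighted inner product. With Lemma 3 this yields

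$$M\theta(1-\theta)\|F-PH\|^2\le\sum_tw_t\langle b_t,F-PH\rangle^2\le\sum_tw_tR_t^2. \tag{13}$$

We have $w_t=1/(\Gamma_tp_t)$ and $\Gamma_t\ge(1-\theta)/\theta$. By Lemma 1, each of the M terms on the right has expectation at most $\theta(r+\eta)^2/(1-\theta)$. Hence

$$\operatorname{rms}\|F-PH\|\le\frac{r+\eta}{1-\theta}.$$

Since $C-H=X+(F-PH)$, inequality (8) gives

$$\operatorname{rms}(\mathcal E)\le\Big(1+\frac1{1-\theta}\Big)(r+\eta). \tag{14}$$

If $d=\rho$, then $r=0$ and $\theta=\sqrt{\rho/m}$, which is the second case.

In the third case, either $d=0$, or $M\ge4d$ and $\theta\le1/2$. Either way, $\operatorname{rms}(\mathcal E)\le3(r+\eta)$. If $d=\rho$ this equals $3\eta$. Otherwise $d+1\ge(s+1)/3$, and (12) gives

$$\operatorname{rms}(\mathcal E)\le3\sqrt3\,e\,\sqrt{\frac{\rho+1}{s+1}}\;\eta\le15\sqrt{1+\frac\rho{s+1}}\;\eta.\qquad\square$$

For shifted differences, let the sampling region be the union of the boxes $x_t+Q_t\prod_k[-h_{t,k},h_{t,k}]$, and suppose its diameter is at most D in every run. We can take $\delta=D$, and $2\|h_t\|\le D$, so $\Delta\le3D/2$. With exact values, 4ρ differences then give

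$$\operatorname{rms}(\mathcal E)\le4.5\,LD,$$

whatever the dimension, pattern and basis.

If $\rho=O(n)$ and the step lengths are comparable, the two definitions of $\omega_t$ have the same order or the plain one is smaller, and shifting is not needed. All the test problems of [7] have $\rho=O(n)$.

The step length term cannot be dropped. Take $Q=I$, fixed step lengths, $x_1=0$, and

$$f(x)=\pm L\sum_k\Big(\frac{h_k}{2\pi}\Big)^3\cos\Big(\frac{2\pi\,q_k^Tx}{h_k}\Big).$$

Condition (5) holds for the diagonal pattern and all the quotients (3) vanish, yet $\|\nabla^2f(0)\|=L\|h\|/(2\pi)$.

For a direct comparison with (2), we also give a bound in terms of the points used there. When $\epsilon=0$, the mean value theorem applied to (4) gives $y_t=\langle a_t,\nabla^2f(\widetilde x^t)\rangle$ for a point $\widetilde x^t$ determined at stage t.

**Corollary 1** *In the setting of Theorem 1, let $\epsilon=0$ and $s=0$. Suppose that the points $\widetilde x^1,\dots,\widetilde x^\rho$ have diameter at most a constant $\widetilde\delta$ in every run. Then the supremum of $\|C-\nabla^2f(x)\|$ over all $x\in\Omega$ with $\max_t\|x-\widetilde x^t\|\le\widetilde\delta$ has rms at most $e\rho L\widetilde\delta$.*

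**Proof.** Repeat the analysis of Phase 1 with $H=\nabla^2f(\widetilde x^1)$. By (11), $X_1=0$. For $t\ge2$ the matrix H is determined before the draw, and $|y_t-\langle a_t,H\rangle|\le\|a_t\|L\widetilde\delta$. By (6) and (7),

$$|y_t-\langle a_t,H+X_{t-1}\rangle|_t\le\|X_{t-1}\|+\sqrt\rho\,L\widetilde\delta.$$

So (10) holds with $\eta=\sqrt\rho\,L\widetilde\delta$ and $t_0=1$. By Lemma 2, the rms of the supremum is at most $r_\rho+L\widetilde\delta\le r_\rho+\eta\le e\rho L\widetilde\delta$. □

A small change in the scheme makes large errors exponentially unlikely. As in [5], we exclude pairs whose weights would be too large.

**Theorem 2** *In the setting of Theorem 1, let $\epsilon=0$, $m=4\rho$ and $d=\rho$, and suppose that $\Delta\le\Delta_0$ in every run, for a constant $\Delta_0$. In Phase 2, replace $g_{ij}$ by zero whenever $g_{ij}\le\|a_{ij}\|^2/(2\rho)$, before computing $\Gamma_t$. Then for every $u>0$, with probability at least $1-e^{-u}$,*

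$$\mathcal E\le\big(1+\sqrt{14+2u}\big)L\Delta_0.$$

**Proof.** Here $\theta=1/2$ and $X=0$. The discarded values sum to at most 1/2 by (7), so $\Gamma_t\ge1/2$ by Lemma 3. Put

$$V_t=\frac{w_tR_t^2}{2\rho L^2\Delta_0^2}.$$

The mean distance from $x_1$ of the points in the integral (4) is at most $\Delta_0$, so $|R_t|\le\|a_t\|L\Delta_0$. Also $w_t\le2\rho/\|a_t\|^2$. Thus $0\le V_t\le1$, and (9) gives $\mathbb E_tV_t\le1/\rho$.

Since $e^v\le1+(e-1)v$ on $[0,1]$, successive conditioning gives

$$\mathbb E\exp\Big(\sum_tV_t\Big)\le\Big(1+\frac{e-1}\rho\Big)^{4\rho}\le e^7.$$

By Markov's inequality, $\sum_tV_t\le7+u$ with probability at least $1-e^{-u}$. Finally, (13) gives $\|C-H\|^2\le2L^2\Delta_0^2\sum_tV_t$, and we apply (8). □

## 4 Worst-Case Test Functions

We now construct cubic functions on which the factor K cannot be improved by more than a constant.

Fix the basis and the step lengths. We call a rule *blind* if it chooses the pair, the offset $z-x_t$ and the signs in (3) from its own random numbers and the earlier values $y_t$, and computes C from the same information. A blind rule may be adaptive and nonlinear, and may know $\mathcal S$, Q, h, L and δ, but it does not use the coordinates of the points $x_t$. Our scheme is blind when the signs are fixed or random. So is the rule of [7] when the order and signs are fixed.

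As in (2) and Theorem 1, the points $x_t$ are not required to decrease f.

**Theorem 3** *Let $s\ge0$, $\rho\ge48(s+1)$ and $L,\delta>0$. There are an orthogonal basis and a pattern with ρ unknowns, containing the diagonal and contained in the tridiagonal pattern, with the following property. For any step lengths and any blind rule using ρ + s exact differences, there are a cubic f satisfying (5) on $\mathbb R^n$ and points $\|x_t\|\le\delta/2$, each depending only on the earlier pairs, such that*

$$\operatorname{rms}\|C-\nabla^2f(0)\|\ge\frac1{64}\sqrt{\frac\rho{s+1}}\;L\delta.$$

*If the rule is deterministic, they can be chosen so that*

$$\|C-\nabla^2f(0)\|\ge\frac1{64}\,\frac\rho{\sqrt{s+1}}\;L\delta.$$

**Proof.** *The pattern and the basis.* Choose powers of two N and b with

$$\rho/6<N\le\rho/3,\qquad2(s+1)\le b<4(s+1).$$

Then $k=N/b>\rho/(24(s+1))\ge2$. Since k is a power of two, $k\ge4$.

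Index $\mathbb R^N$ by bit strings $r=(r',r'')$, where $r'$ has $\log_2b$ bits. The indices with a common $r'$ form a *block*, so there are b blocks of size k. Let $J=\{r:r''=0\}$. Let U be the symmetric orthogonal Hadamard matrix $U_{ri}=(-1)^{r\cdot i}/\sqrt N$.

Write $x=(u,w,\bar x)$, with $u,w\in\mathbb R^N$ and $\bar x\in\mathbb R^{\rho-3N+b}$. The pattern consists of the diagonal and the couplings between $u_r$ and $w_r$ for $r\notin J$. It has $n+N-b=\rho$ unknowns, and it is tridiagonal after reordering the variables. Take $Q=\operatorname{diag}(U,U,I)$.

For $X\in\mathcal S$, let $c\in\mathbb R^N$ be its vector of couplings, which vanishes on J. Put

$$g=Q\operatorname{diag}(X)\in\mathbb R^n,\qquad v=\sqrt2\,Uc.$$

The elements of Uv indexed by J form, up to scaling, a Hadamard transform of the block sums of v. Hence $X\mapsto(g,v)$ is an isometry from $\mathcal S$ onto $\mathbb R^n\times\mathcal V$, where $\mathcal V$ is the space of vectors which sum to zero on each block. We identify X with $(g,v)$.

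We have $U_{ri}U_{rj}=U_{r,i\oplus j}/\sqrt N$, where ⊕ is bitwise addition. So each functional $X\mapsto q_i^TXq_j$ is either zero or a known nonzero multiple of a single coordinate of $(g,v)$.

*The functions.* For $H\in\mathcal S$ let

$$f_H(x)=\tfrac12x^THx+\frac L{2\sqrt2}\sum_{r\notin J}u_r^2w_r.$$

The Hessian of the cubic term lies in $\mathcal S$, is linear in x, and has squared norm $\frac{L^2}2\sum_{r\notin J}(w_r^2+2u_r^2)\le L^2\|x\|^2$. So (5) holds, and $\nabla^2f_H(0)=H$.

Put $\Lambda=L\delta/2$. For $E_t\in\mathcal V$ with $\|E_t\|\le\Lambda$, the point $x_t=(UE_t/L,0,0)$ satisfies

$$\|x_t\|\le\delta/2,\qquad\nabla^2f_H(x_t)=H+(0,E_t).$$

The Hessian is affine in x. By (4), $y_t$ therefore differs from $q_i^T\nabla^2f_H(x_t)q_j$ by a quantity which depends only on the choices of the rule. We may thus regard each stage as a *reading* of at most one coordinate of $H+(0,E_t)$.

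Call a sequence of ρ + s pairs *complete* if it reads every coordinate of g and at least $k-1$ distinct coordinates of each block. If it is incomplete, some nonzero element of $\mathcal S$ vanishes on all the coordinates read. Completeness takes $n+b(k-1)=\rho$ readings. A complete sequence therefore has at least $b-s\ge b/2$ *tight* blocks, in which $k-1$ coordinates are read exactly once and the remaining coordinate is not read.

*Deterministic rules.* Consider the sequence and the output produced when all readings are zero. If the sequence is incomplete, take $E_t=0$ and let H be an arbitrarily large matrix which vanishes on the coordinates read. The error is then arbitrarily large.

If the sequence is complete, define $v\in\mathcal V$ as follows. In each tight block it equals $\Lambda/\sqrt2$ on the coordinates read and $-(k-1)\Lambda/\sqrt2$ on the remaining one. Elsewhere it is zero. When stage t reads a coordinate of a tight block, let $E_t$ equal $-\Lambda/\sqrt2$ on that coordinate, $\Lambda/\sqrt2$ on one other coordinate of the block, and zero elsewhere. At the other stages let $E_t=0$.

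For $H=(0,v)$ all readings are zero. They remain zero if H and all the $E_t$ change sign. The output is the same in the two cases, so in one of them the error is at least

$$\|v\|\ge\sqrt{\frac b2}\cdot\frac{3k}4\cdot\frac\Lambda{\sqrt2}=\frac{3N\Lambda}{8\sqrt b}>\frac{\rho L\delta}{64\sqrt{s+1}}.$$

*Randomised rules.* Give each block B a sign $\chi_B$. Suppose that j distinct coordinates of B have been read before stage t. If $j<k/2$, let $E_t$ vanish on B. Otherwise define $E_t$ on B to be

$$\frac{\chi_B\Lambda}{\sqrt N}\ \text{ on the unread coordinates},\qquad-\frac{k-j}j\cdot\frac{\chi_B\Lambda}{\sqrt N}\ \text{ on the others}.$$

Then $E_t\in\mathcal V$, and $\|E_t\|\le\Lambda$ because no element exceeds $\Lambda/\sqrt N$ in absolute value.

Let the signs be independent and uniform, and let H be R times an independent standard Gaussian element of $\mathcal S$. For each fixed sequence π of pairs, let $Y^\pi$ be the readings obtained when π is imposed, and put

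$$V_\pi=\mathbb E\big[\,\|H-\mathbb E[H\mid Y^\pi]\|^2\ \big|\ Y^\pi\big].$$

If π is incomplete, the component of H along some unit direction is independent of $Y^\pi$, so $V_\pi\ge R^2$.

Let π be complete and let B be tight. Exactly $k/2-1$ of the readings in B are perturbed, each by $\chi_B\Lambda/\sqrt N$. The unread coordinate of H in B therefore equals

$$\chi_B\gamma-(\text{sum of the readings in }B),\qquad\gamma=\Big(\frac k2-1\Big)\frac\Lambda{\sqrt N}\ge\frac{k\Lambda}{4\sqrt N}.$$

The readings outside B are independent of $\chi_B$ and of the part of H in B. The readings in B have the form $R\,\Xi+\chi_B\beta$, where β is a fixed vector and Ξ is a centred Gaussian vector in $\mathbb R^{k-1}$ with nonsingular covariance Σ. The log-likelihood ratio of the two signs is

$$2R^{-2}\beta^T\Sigma^{-1}(R\,\Xi+\chi_B\beta),$$

which tends to zero almost surely as $R\to\infty$. The conditional variance of the unread coordinate thus tends to $\gamma^2$. There are finitely many sequences, so almost surely

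$$\liminf_{R\to\infty}\min_\pi V_\pi\ge\frac b2\gamma^2\ge\frac{k\Lambda^2}{32}>\frac{\rho L^2\delta^2}{3072(s+1)}. \tag{15}$$

Now fix the random numbers of the rule. By induction over the stages, the rule follows π if and only if it selects π when it is fed the readings $Y^\pi$. This event, $A_\pi$, is determined by $Y^\pi$, and on it C is a function of $Y^\pi$. Hence

$$\mathbb E\|C-H\|^2\ge\sum_\pi\mathbb E[\mathbf 1_{A_\pi}V_\pi]\ge\mathbb E\min_\pi V_\pi.$$

The right-hand side does not depend on the random numbers of the rule, so the inequality persists when we average over them. By (15) and Fatou's lemma, the right-hand side exceeds $\rho L^2\delta^2/(64^2(s+1))$ for large R. Some fixed H and fixed signs then give at least this mean square error. □

In this construction $0\in\mathcal N$, and small step lengths give $\Delta\le2\delta$. The third case of Theorem 1 therefore has the optimal order among blind rules when $s+1\le\rho/48$. For larger s its factor K is bounded by a constant. This is also optimal, since two points at distance δ can have Hessians at distance $L\delta$, which forces $\mathcal E\ge L\delta/2$.

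For $s=0$, Theorem 3 shows that no deterministic blind rule can have an error factor of smaller order than the ρ in (2). Random selection achieves order $\sqrt\rho$ on the same problems with the same number of differences.

## 5 Concluding Remarks

Drawing the pairs of directions one at a time removes the invertibility assumption and the condition number from the bound of [7]. In terms of Δ, the error factor falls from $\sqrt2\,\rho\,\kappa(A)$ to $e\sqrt{\rho+1}$ with no extra differences, and to a constant with any fixed percentage of extra differences.

The guarantees are probabilistic and refer to the Lipschitz constant in the Frobenius norm. The lower bounds concern blind rules, and we do not know whether a rule which uses the coordinates of the iterates can do better. Nor do we claim that the noise term is optimal. The selection requires more arithmetic than the heuristic of [7], so the scheme is intended for expensive functions, and its effect on the total number of evaluations in a search remains to be tested numerically.
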